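\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{exam}{Example}

\newcommand{\sK}{\mathbb{K}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\sZ}{\mathbb{Z}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\fB}{\mathcal{B}}
\newcommand{\fH}{\mathcal{H}}
\newcommand{\vk}{\boldsymbol{k}}
\newcommand{\vp}{\boldsymbol{p}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vzero}{\boldsymbol{0}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\D}{\mathrm{d}}
\DeclareMathOperator{\ReLU}{ReLU}

\title{Approximation of Barron Functionals by Neural Networks without Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
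In this paper, we give a short deterministic proof of the theorem of Yang and
Xiang that a two-layer ReLU network with $m$ neurons approximates a Barron
spectral functional with error $O(1/\sqrt m)$. The proof uses only linear
interpolation in one variable and Parseval's identity, and it lowers the
constant from $4\sqrt5$ to $1$. The idea is to group the frequencies along
lines through the origin, which makes the interpolation errors orthogonal.
\end{abstract}

\section{Introduction}

Functionals arise as targets for neural networks whenever a number is to be
predicted from a function. An example is the value of the solution of a partial
differential equation at a given point, regarded as a function of the data.
Since the input has infinitely many coordinates, one wants error bounds that do
not involve the dimension. Yang and Xiang \cite[Theorem 3.1]{YX} introduced a
Barron spectral space $\fB$ and a Hilbert space $\fH$ of functionals, both
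defined by Fourier coefficients, and gave the estimate
\begin{equation}\label{old}
\|f-f_m\|_{\fH}\le \frac{4\sqrt5\,\|f\|_{\fB}}{\sqrt m},
\end{equation}
where $f_m$ is a two-layer ReLU network with $m$ neurons and controlled
parameters.

Estimates of this kind are usually proved by writing the target as an average
of neurons and then selecting $m$ of them. The argument in \cite{YX} follows
Barron \cite{Barron}, Breiman \cite{Breiman}, and Lu, Lu and Wang \cite{LLW}.
It places $f$ in the closed convex hull of a set of cosines, uses an
interpolation result from \cite{LLW} to place each cosine in the closed convex
hull of a set of neurons, and applies Maurey's sampling lemma \cite{Pisier}.
The shortest version of this method known to us is that of Klusowski and Barron
\cite[proof of Theorem 2 and Remark 2]{KB}, written for finitely many
variables. It uses Taylor's formula to express $f$, up to an affine term, as the
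expectation of a random neuron, which is then sampled.

\underline{\bf Sampling and the norm of $\fH$}.
Both versions need the individual neurons to be bounded in the norm that
measures the error. They are bounded in the Sobolev space $H^1$ of a cube, but
not in $\fH$, which is a space of \emph{periodic} functionals. Indeed, if $h$ is
continuous and piecewise linear, then integration by parts gives
\[
\int_{-1/2}^{1/2}h(z)e^{-2\pi\I rz}\,\D z
=(-1)^{r+1}\,\frac{h(1/2)-h(-1/2)}{2\pi\I r}+O(r^{-2}).
\]
The norm of $\fH$ weights the squared modulus of this coefficient by
$1+4\pi^2r^2$, so it is infinite unless $h(1/2)=h(-1/2)$. In particular, it is
infinite for the neuron $\ReLU(z)=\max\{z,0\}$. In \cite[Section 5.1]{YX} the
$\fH$ norm of a neuron is identified with its $H^1$ norm, so the argument there
should be read as an estimate in $H^1$. To obtain \eqref{old} as stated, one has
to produce a periodic network.

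In this paper, we write down such a network directly. We split $f$ into periodic
ridge functions, one for each line of frequencies, and interpolate each of them
on a uniform grid compatible with its period. The frequencies of an
interpolation error stay on the same line, so the squared errors add. In the
earlier proofs, the additivity of squared errors comes from independent
sampling. Here it is already present in the Fourier series, and interpolation
is the only step of those proofs that remains.

The ingredients have the following precedents. Interpolation of ridge profiles
is used in \cite{Breiman,LLW}. Splitting a Fourier series along rational
subspaces is the Fourier slice theorem on the torus; see \cite{Ilmavirta}.
Allocating neurons in proportion to mass is familiar from stratified sampling
\cite{Makovoz,KB}. Our last inequality is the $\ell^1$--$\ell^\infty$ estimate
behind Stechkin's bound for $m$-term approximation; see \cite{DeVore}.
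Orthogonal expansions were applied to networks by Mhaskar and Micchelli
\cite{MM}.

Two lines of work are closest to ours. Siegel and Xu \cite{SX} replace sampling
by orthogonality for cosine networks. They also treat ReLU networks through
splines, with constants depending on the dimension and without a constraint on
the outer weights. Schneider and Vyb\'iral \cite[Lemma 3.1]{SV} use the
orthogonality of triangle waves in non-collinear lattice directions to construct
a Riesz basis. With Ullrich \cite{SUV}, they apply this basis to the
approximation of periodic Barron classes of smoothness less than one by deep
networks.

The contributions of this paper are the following.

$\bullet$ We prove \eqref{old} in the norm of $\fH$, with all the constraints on
the parameters, from one elementary interpolation lemma and Parseval's identity.
No probability, convex hull, integral representation by neurons or greedy
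iteration is needed.

$\bullet$ The network is given by an explicit formula. The constant $4\sqrt5$
becomes $1$, and the bounds on the outer weights and the biases are halved.

\section{Fourier Coefficients and Spaces of Functionals}

In this section, we recall the setting of \cite{YX}. Let $\Omega$ be a real
Banach space of functions with a Schauder basis $\{\Phi_i\}_{i\ge1}$, and let
$I=(-\frac12,\frac12)$. The functionals to be approximated are real-valued maps
on
\[
L_{\rm bound}(\Omega)=\Big\{v=\sum_{i=1}^\infty b_i\Phi_i\in\Omega:\
b_i\in I\text{ for all }i\Big\}.
\]
Write $\vb=(b_1,b_2,\dots)$, and let $\sK$ be the countable set of integer
sequences with finitely many nonzero entries. For $\vk\in\sK$, put
$|\vk|_1=\sum_i|k_i|$ and $e_{\vk}(v)=e^{2\pi\I\vk\cdot\vb}$.

\begin{defi}[Fourier coefficients]\label{coef}
Whenever the limit exists, set
\[
a_{\vk}(f)=\lim_{d\to\infty}\int_{I^d}
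f\Big(\sum_{i=1}^d b_i\Phi_i\Big)e^{-2\pi\I\vk\cdot\vb}\,\D b_1\cdots\D b_d .
\]
The spectrum of $f$ is $\sK_f=\{\vk\in\sK:a_{\vk}(f)\ne0\}$.
\end{defi}

Since $f$ is real, $a_{-\vk}(f)=\overline{a_{\vk}(f)}$. If
$f=\sum_{\vk}c_{\vk}e_{\vk}$ with $\sum_{\vk}|c_{\vk}|<\infty$, then
$a_{\vk}(f)=c_{\vk}$. Indeed, for large $d$ the integral is the sum of
$c_{\vk'}$ over those $\vk'$ that agree with $\vk$ in the first $d$ entries, and
this sum tends to $c_{\vk}$.

\begin{defi}[Barron spectral space and Hilbert space]
The spaces $\fB$ and $\fH$ consist of the functionals
$f=\sum_{\vk\in\sK}a_{\vk}(f)e_{\vk}$ for which, respectively,
\begin{align*}
\|f\|_{\fB}&=\sum_{\vk\in\sK}\big(1+4\pi^2|\vk|_1^2\big)|a_{\vk}(f)|<\infty,\\
\|f\|_{\fH}^2&=\sum_{\vk\in\sK}\big(1+4\pi^2|\vk|_1^2\big)|a_{\vk}(f)|^2<\infty.
\end{align*}
\end{defi}

In \cite{YX}, a functional is also assumed to be a sum of terms that each depend
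on finitely many coordinates, and $a_{\vk}$ is defined by adding the ordinary
Fourier coefficients of those terms. This agrees with Definition~\ref{coef} on
the Barron spectral space of \cite{YX}, whose elements are by definition the
sums of their absolutely convergent series. It also agrees on networks, which
are finite sums of such terms. Hence $\|f\|_{\fB}$ and $\|f-f_m\|_{\fH}$ have
the same meaning here as there. We shall not need the additional assumption.

\section{Approximation of Functionals by Periodic Networks}

The following theorem is our main result. It is proved in
Section~\ref{sec:proof}.

\begin{thm}\label{main}
For every $f\in\fB$ and every integer $m\ge1$, there is a network
\[
f_m(v)=c+\sum_{j=1}^{n}\gamma_j\ReLU(\vw_j\cdot\vb-t_j),\qquad 0\le n\le m,
\]
with $\vw_j=\vk_j/|\vk_j|_1$ for some $\vk_j\in\sK_f\setminus\{\vzero\}$ and
\begin{equation}\label{param}
|c|\le\|f\|_{\fB},\qquad \sum_{j=1}^n|\gamma_j|\le2\|f\|_{\fB},\qquad
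|t_j|\le\tfrac12,
\end{equation}
such that $f-f_m\in\fH$ and
\begin{equation}\label{new}
\|f-f_m\|_{\fH}\le\frac{\|f\|_{\fB}}{\sqrt m}.
\end{equation}
\end{thm}

The class $\mathcal G_{\mathrm{ReLU},m,f}$ of networks in
\cite[Theorem 3.1]{YX} is defined by the conditions $|c|\le2\|f\|_{\fB}$,
$\sum_j|\gamma_j|\le4\|f\|_{\fB}$, $|t_j|\le1$ and $|\vw_j|_1=1$, with each
$\vw_j$ supported in the support of some $\vk_j\in\sK_f$. Our network meets all
of them, so Theorem~\ref{main} contains that theorem. If $n<m$, one adds neurons
with zero outer weight; a constant $f$ needs no neurons.

The estimate in the Sobolev norm follows as well. The error $u=f-f_m$
constructed below is $1$-periodic and Lipschitz in each coordinate. For the
uniform product measure on $I^{\mathbb N}$, Parseval's identity and
$|\vk|_2\le|\vk|_1$ therefore give
\[
\int\Big(|u|^2+\sum_i|\partial_{b_i}u|^2\Big)\D\vb
=\sum_{\vk}\big(1+4\pi^2|\vk|_2^2\big)|a_{\vk}(u)|^2\le\|u\|_{\fH}^2 .
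\]

\begin{exam}
The bound \eqref{new} is optimal for $\mathcal G_{\mathrm{ReLU},m,f}$ up to a
constant factor. Take $f(v)=\sum_{i=1}^{2m}\cos 2\pi b_i$, so that
$\|f\|_{\fB}=2m(1+4\pi^2)$. Each admissible neuron depends on a single
coordinate, so any admissible network $F$ misses at least $m$ of the $2m$
coordinates. Thus
\[
\|f-F\|_{\fH}\ge\sqrt{m(1+4\pi^2)/2}\ge\frac{\|f\|_{\fB}}{18\sqrt m}.
\]
\end{exam}

\section{Proof of Theorem \ref{main}}\label{sec:proof}

{\bf Outline of the proof}, for $\|f\|_{\fB}=1${\bf :}

\textbf{(i)} Split $f$ into ridge functions, one for each line of frequencies.
The bounds $\beta$ on their second derivatives add up to at most $1$.

\textbf{(ii)} Interpolate each ridge function with at most $m\beta$ neurons,
keeping its period.

\textbf{(iii)} Add the squared errors, each of which is at most $\beta/m$.

\begin{lem}\label{interp}
Let $L$ and $m$ be positive integers. Let $g\in C^2(\sR)$ be real-valued, with
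period $1/L$, mean zero and $|g''|\le\beta$. Then there is a continuous
piecewise linear function $s$, with period $1/L$ and mean zero, such that
\begin{equation}\label{slope}
|g'-s'|\le\min\{\beta/2,\,1/m\}\quad\text{almost everywhere},
\end{equation}
and
\begin{equation}\label{net}
s(z)=c+\sum_{j=0}^{N-1}\gamma_j\ReLU(z-t_j)\quad\text{for }|z|\le\tfrac12,
\end{equation}
where $0\le N\le m\beta$, $|c|\le\beta$, $\sum_j|\gamma_j|\le2\beta$ and
$|t_j|\le\frac12$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{interp}]
On an interval of length $h$, the $\beta$-Lipschitz function $g'$ differs from
its average by at most $\beta h/2$. Its average over a period is zero, so
$|g'|\le\beta/(2L)$. Let $N=L\lfloor m\beta/L\rfloor$. If $N=0$, then
$m\beta<L$ and we can take $s=0$.

Otherwise $m\beta<N+L\le2N$. Let $s$ be the piecewise linear interpolant of $g$
at the points $t_j=-\frac12+\frac jN$, $j\in\sZ$, with its mean subtracted. It
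has period $1/L$ because $L$ divides $N$. Its slope $\sigma_j$ on
$[t_j,t_{j+1}]$ is the average of $g'$ there. Hence $|g'-s'|\le\beta/(2N)$,
which gives \eqref{slope}. For the same reason $|\sigma_j|\le\beta$, and
$|\sigma_j-\sigma_{j-1}|\le\beta/N$ since this difference is an average of
$g'(z)-g'(z-1/N)$.

Formula \eqref{net} holds with $c=s(-\frac12)$, $\gamma_0=\sigma_0$ and
$\gamma_j=\sigma_j-\sigma_{j-1}$ for $j\ge1$, so $\sum_j|\gamma_j|\le2\beta$.
Finally, $|c|\le\beta$ because $|s'|\le\beta$ and $s$ has a zero in
$[-\frac12,\frac12]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The case $f=0$ is trivial, so by scaling we may assume $\|f\|_{\fB}=1$. Write
$a_{\vk}=a_{\vk}(f)$.

\textbf{(i)} Let $\sP$ be the set of nonzero $\vp\in\sK$ whose entries have
greatest common divisor $1$ and whose first nonzero entry is positive. Each
nonzero $\vk\in\sK$ is uniquely of the form $r\vp$ with $\vp\in\sP$ and
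$r\in\sZ\setminus\{0\}$. Put $L_{\vp}=|\vp|_1$, $\vw_{\vp}=\vp/L_{\vp}$ and
\[
g_{\vp}(z)=\sum_{r\ne0}a_{r\vp}\,e^{2\pi\I rL_{\vp}z},\qquad
\beta_{\vp}=\sum_{r\ne0}(2\pi rL_{\vp})^2|a_{r\vp}|.
\]
Regrouping the absolutely convergent series for $f$ and $\|f\|_{\fB}$ gives
\begin{equation}\label{split}
f(v)=a_{\vzero}+\sum_{\vp\in\sP}g_{\vp}(\vw_{\vp}\cdot\vb),\qquad
|a_{\vzero}|+\sum_{\vp\in\sP}\beta_{\vp}\le1 .
\end{equation}

\textbf{(ii)} Each $g_{\vp}$ is real-valued and $C^2$, with period $1/L_{\vp}$,
mean zero and $|g_{\vp}''|\le\beta_{\vp}$. Let $s_{\vp}$ be given by
Lemma~\ref{interp}, and define
\[
f_m(v)=a_{\vzero}+\sum_{\vp\in\sP}s_{\vp}(\vw_{\vp}\cdot\vb).
\]
The sum is finite, since $s_{\vp}=0$ when $m\beta_{\vp}<1$. As
$|\vw_{\vp}\cdot\vb|\le\frac12$, \eqref{net} and \eqref{split} show that $f_m$
is a network with at most $\sum_{\vp}m\beta_{\vp}\le m$ neurons that satisfies
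\eqref{param}. If $s_{\vp}\ne0$, then $\beta_{\vp}>0$. Since $\sK_f=-\sK_f$,
some $\vk=r\vp$ with $r>0$ then lies in $\sK_f$, and $\vw_{\vp}=\vk/|\vk|_1$.

\textbf{(iii)} The function $g_{\vp}-s_{\vp}$ is continuous and piecewise $C^1$,
with period $1/L_{\vp}$ and mean zero. It is therefore the sum of an absolutely
convergent Fourier series $\sum_{r\ne0}u_{\vp,r}e^{2\pi\I rL_{\vp}z}$. Thus
$f-f_m=\sum_{\vp}\sum_{r\ne0}u_{\vp,r}\,e_{r\vp}$. This series converges
absolutely, because only finitely many $s_{\vp}$ are nonzero, and no frequency
occurs in it twice. By $1\le(2\pi rL_{\vp})^2$, Parseval's identity in one
variable and \eqref{slope},
\begin{align*}
\|f-f_m\|_{\fH}^2
&=\sum_{\vp\in\sP}\sum_{r\ne0}\big(1+(2\pi rL_{\vp})^2\big)|u_{\vp,r}|^2\\
&\le2\sum_{\vp\in\sP}\int_I|g_{\vp}'-s_{\vp}'|^2\,\D z
\le2\sum_{\vp\in\sP}\frac{\beta_{\vp}}2\cdot\frac1m\le\frac1m .\qedhere
\end{align*}
\end{proof}

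\section{Conclusions and discussion}

We have derived the approximation theorem of Yang and Xiang from interpolation
in one variable. The network is explicit. For $\|f\|_{\fB}=1$, the direction
$\vw_{\vp}$ receives $L_{\vp}\lfloor m\beta_{\vp}/L_{\vp}\rfloor$ neurons with
equally spaced biases, and the outer weights are finite differences of
$g_{\vp}$. Rounding the number of neurons down to a multiple of $L_{\vp}$
preserves the period. This both puts the error in $\fH$ and makes the errors in
different directions orthogonal.

The argument relies on the frequencies being integer sequences and on the
orthogonality of the $e_{\vk}$, which are built into the definitions of $\fB$
and $\fH$. It does not replace sampling for Barron functions with a continuous
spectrum, or for errors measured against an arbitrary probability distribution
as in \cite{Barron}.

\end{document}
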